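\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\sellreg}{\mathrm{Reg}_{\mathrm{sell}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Pricing without Commitment against a\\ Budget and ROI Constrained Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A patient buyer who expects purchases to raise future prices has a reason to refuse them. This ratchet effect is the classical obstacle for a seller who cannot commit to a pricing algorithm. We show that it disappears for a single value-maximizing buyer with private, hard budget and return-on-investment (ROI) constraints, provided that prices are capped and the seller can give items away. The horizon $T$ is known and prices lie in $[0,1]$. Values lie in $[\nu,1]$ for some $\nu>0$, and are drawn i.i.d.\ from a distribution that neither side need know. For every prior, in \emph{every} perfect Bayesian equilibrium, the seller earns the first-best revenue up to $O(\sqrt{T\log(T/\nu)})$. If the buyer knows her values in advance, the loss is $O(\sqrt T)$, and we construct an equilibrium that loses this much. The upper bounds come from one prior-free algorithm, which works whatever the buyer believes about the seller. Its rate $\sqrt{T\log T}$ is optimal for such a guarantee. If the buyer also puts weight $\alpha$ on money, and the seller is committed to the algorithm with probability $\varepsilon$, the additional loss is $O(T\sqrt{(\alpha/\nu)\log(8/\varepsilon)})$. Equilibria with linear loss exist if the cap is removed, if gifts can be refused, or if $\alpha\in(0,1/2)$ is fixed and $\varepsilon=0$.

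\medskip\noindent\textbf{Keywords:} online advertising, pricing, return-on-investment, limited commitment, ratchet effect
\end{abstract}

\section{Introduction}\label{sec:intro}

Many advertisers instruct their bidding software to buy as much value as a budget and an ROI target allow. The platform that sells to them knows neither the constraints nor the values, and has to learn how much it can charge. \citet{GJLM} posed this problem for repeated posted prices. They gave a binary-search algorithm with sublinear regret against buyers who, over each stretch of constant price, approximately best respond to that price.

Such buyers ignore the effect of their purchases on later prices. A forward-looking buyer can refuse items in order to look poor. The usual remedy is for the seller to announce an algorithm that makes refusal unprofitable. This works only if the announcement is believed, and a platform's pricing code is private and can be changed at any time. For buyers with quasi-linear utility, the predictions are discouraging. A patient buyer forces linear regret even on a committed seller \citep{ARS}. Without commitment, the equilibria analyzed by \citet{HT} and \citet{Schmidt1} keep the price at the lowest possible value until the last few periods. We therefore ask:

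\medskip
\noindent\textit{How much can a seller who cannot commit earn from a patient, fully strategic buyer who maximizes value under private budget and ROI constraints?}
\medskip

We work in the single-buyer model of \citet{GJLM}, with two modifications. First, the constraints are hard: they must hold after every purchase, rather than in expectation. Second, the price set contains $0$ and the largest possible value $1$, and an item priced at zero is simply delivered. In this model the seller earns essentially all that the buyer is able to pay, in every equilibrium.

The reason is that a price cap limits what the buyer has to fear. Suppose she can afford all remaining items at the cap. Then accepting everything gives her the best possible outcome, while any refusal loses an item for good. She accepts, whatever she thinks the seller will infer. Free items move her toward this position, since they add ROI slack and shorten the remaining horizon. Buyers reach it in decreasing order of their ability to pay. A seller who interleaves gifts with offers at the cap is thus running a descending auction on the buyer's total bill, and the buyer need not trust any of its rules.

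\paragraph{Main contributions.}
We turn this observation into a simple algorithm: post the cap, and after each refusal of it hold a sale for about $\sqrt T$ periods. Let values lie in $[\nu,1]$, and let the buyer maximize value, at every history, against an arbitrary conjecture about the seller. With i.i.d.\ values, the algorithm has regret $O(\sqrt{T\log(T/\nu)})$ against the first-best revenue, even if the buyer is still learning her value distribution. With an arbitrary value sequence that she knows in advance, the regret is at most $3\sqrt T+4$ (Theorem~\ref{thm:alg}). The seller can always deviate to this algorithm, so the same bounds hold in every equilibrium without commitment (Theorem~\ref{thm:eq}). This is our main result.

These theorems also cover buyers who put weight $\alpha$ on their payments, and Theorem~\ref{thm:alg} allows approximate optimization. For such buyers we assume that they assign some probability $\varepsilon>0$ to the seller running the algorithm, whose sale length is then tuned to these parameters. The bound depends on $1/\varepsilon$ only logarithmically.

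We then prove lower bounds. No seller strategy improves on the rate $\sqrt{T\log T}$ against buyers with arbitrary conjectures (Theorem~\ref{thm:lbconj}). For a constant private value, we construct an exact equilibrium with regret $\Omega(\sqrt T)$ (Theorem~\ref{thm:lbeq}). Three further equilibria show that regret can be linear without the cap, without automatic delivery of gifts, or with a fixed weight on money and no chance of commitment (Theorem~\ref{thm:nec}).

Finally, the same algorithm has regret $O(\sqrt T)$ against the best-responding buyer of \citet{GJLM}, when a uniform price grid is available. It also has regret $O(\sqrt T)$ on every value sequence against standard dual-based pacing with step size $1/\sqrt T$, for fixed $\nu$ and target ROI (Section~\ref{sec:buyers}).

\subsection{Literature review}

\paragraph{Selling to budget and ROI constrained buyers.}
The closest model to ours is that of \citet{GJLM}. They obtain regret $O(T^{1/2+\epsilon})$ against best-responding buyers for a finite price set and large $T$. \citet{Landscape} show that a committed seller who knows the prior can, in several information settings, extract first-best revenue from value maximizers. Mechanisms for buyers with both constraints are studied by \citet{Clipping}, \citet{LXZ} and \citet{LSW}. \citet{DZ} give a prior-independent dynamic mechanism with regret $\widetilde O(T^{2/3})$ for a strategic value maximizer, in a model that also has production costs; see also \citet{DMZ}. In these works, either the seller commits to a mechanism or the buyer does not try to influence it. To our knowledge, no guarantee that holds in every equilibrium without commitment was known for such buyers. The usefulness of subsidizing ROI constrained buyers was observed by \citet{GLP}, and building up a balance for later extraction is the idea behind the bank account mechanisms of \citet{MPTZ}.

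\paragraph{Repeated sales without commitment.}
For quasi-linear buyers, the ratchet effect is analyzed by \citet{HT}, \citet{Schmidt1} and \citet{DPS}; see \citet{BY} for evolving values. Several ways of weakening it are known. \citet{DPS} let the seller promise not to raise the price after a purchase. This is the nearest precedent for our use of a cap, although our cap is fixed at the top of the value range. \citet{ILPT} use an anonymous price for several buyers, and \citet{PPT} add naive buyers. Their positive results concern particular equilibria or classes of equilibria, and are measured against the monopoly revenue. Ours concern all equilibria and the first best, for a different kind of buyer. Our treatment of $\alpha>0$ adapts the reputation arguments of \citet{FL} and \citet{Schmidt2}. The proof of Theorem~\ref{thm:nec}(iii) uses a belief-growth argument in the style of \citet{Schmidt1} and \citet{AG}.

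\paragraph{Selling to strategic or learning buyers.}
\citet{KL} study posted prices against a truthful buyer, and \citet{ARS} against a strategic one who discounts the future. \citet{BMSW} extract the full surplus from mean-based learners. For constrained buyers, \citet{FPW}, \citet{Guide} and \citet{LPSZ} design and analyze pacing algorithms, and \citet{FST} study how an optimizer can play against a budgeted learner.

\section{Preliminaries}\label{sec:model}

\textbf{Notation.} We write $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$, and assume $T\ge2$. Logarithms are natural unless a base is shown.

\medskip\noindent\textbf{Model setup.}
The horizon $T$ is commonly known. In period $t\in[T]$ the buyer privately observes a value $v_t\in[\nu,1]$, where $\nu>0$. The seller posts a price $d_t\in\D$, and the buyer accepts ($z_t=1$) or rejects ($z_t=0$). The seller observes only prices and decisions. Except in Theorem~\ref{thm:nec} and Section~\ref{sec:disc}, the following assumption is in force.

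\begin{assumption}\label{as:main}
(a) $\{0,1\}\subseteq\D\subseteq[0,1]$. (b) If $d_t=0$, then $z_t=1$.
\end{assumption}

Part (b) says that a platform can show an ad for free without asking. It holds automatically if the buyer submits a nonnegative bid and wins whenever the bid is at least $d_t$.

\medskip\noindent\textbf{ROI and budget constrained buyers.}
The buyer has a target ROI $\gamma\ge1$ and a budget rate $\rho\in(0,1]$. Let $P_t=\sum_{s\le t}d_sz_s$ and $V_t=\sum_{s\le t}v_sz_s$. Accepting in period $t$ is \emph{feasible}, and is allowed, if afterwards
\begin{equation}\label{eq:feas}
P_t\le\min\{\rho T,\;V_t/\gamma\}.
\end{equation}
Her utility is $V_T-\alpha P_T$, with no discounting. Our main case is the value maximizer, $\alpha=0$.

The tuple $(\gamma,\rho,\omega,v_1,\dots,v_T)$ is drawn from an arbitrary prior, where $\omega$ is a signal. The buyer's private information in period $t$ is $\F_t=\sigma(\gamma,\rho,\omega,v_1,\dots,v_t)$. We single out two cases.
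\begin{itemize}
\item \emph{I.i.d.\ values.} A distribution $g$ on $[\nu,1]$ is drawn jointly with $(\gamma,\rho,\omega)$. Given all of these, the values are i.i.d.\ from $g$. The signal may reveal all, part or none of $g$.
\item \emph{Foreseen values.} The value sequence is arbitrary and $\omega$ reveals it. This includes the classical case of a constant private value.
\end{itemize}

\noindent\textbf{Rationality and equilibrium.}
Strategies may be randomized and depend on everything the player has observed. The seller has no information of its own about the values. So at every history, the buyer's belief about future values is their conditional law given $\F_t$.

\begin{definition}[Rational buyer]\label{def:rat}
A \emph{conjecture} is any seller strategy $\hat\sigma$. For $R\ge0$, a buyer strategy $\beta$ is \emph{$R$-rational for $\hat\sigma$} if the following holds at every history, including those that $\hat\sigma$ would not produce. Every action that $\beta$ takes with positive probability, followed by $\beta$, gives expected continuation utility against $\hat\sigma$ within $R$ of the maximum. When $R=0$ we say \emph{rational}.
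\end{definition}

A conjecture need not be correct. It \emph{gives weight $\varepsilon$} to an algorithm if it consists of running that algorithm with probability $\varepsilon$, and some other strategy otherwise.

An \emph{equilibrium} is a perfect Bayesian equilibrium $(\sigma,\beta)$, as in \citet{DPS}. That is, $\beta$ is rational for $\sigma$, and $\sigma$ maximizes expected revenue at every history under the seller's beliefs. These beliefs follow Bayes' rule after buyer actions of positive probability, and are unrestricted otherwise. Equilibria exist whenever $\D$ and the support of the prior are finite \citep{KW}.

\medskip\noindent\textbf{Seller's benchmark revenue and regret.}
By \eqref{eq:feas}, revenue never exceeds the \emph{first best} $\FB$. We measure regret against it:
\[
\FB=\min\Big\{\rho T,\ \frac1\gamma\sum_{t\in[T]}v_t\Big\},\qquad \sellreg=\E[\FB-P_T].
\]
For i.i.d.\ values with mean $\bar v$, let $d^*=\min\{\rho,\bar v/\gamma\}$. The fixed-price benchmark of \citet{GJLM} is at most $Td^*$. Given $(\gamma,\rho,g)$, we have $\E[\FB]\ge Td^*-\sqrt T/2$, because the values have variance at most $1/4$. So our upper bounds also hold against that benchmark, up to $\sqrt T/2$.

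\section{Structure of Rational Buyer Behavior}\label{sec:structure}

We make no attempt to characterize the buyer's strategy, which can depend on her conjecture in complicated ways. We only identify periods in which she has little to gain from a rejection.

\subsection{Secure periods}

Let $S_t=\sum_{s=t}^Tv_s$ be the value still to be sold. Put $\delta=\nu/(4T)$, and define the buyer's cautious forecast of $S_t$ by
\[
q_t=\sup\{q:\ \prob(S_t<q\mid\F_t)\le\delta\}.
\]
By left continuity, $\prob(S_t<q_t\mid\F_t)\le\delta$.

\begin{definition}[Secure period]
Period $t$ is \emph{secure} if
\[
P_{t-1}+(T-t+1)\le\min\{\rho T,\ (V_{t-1}+q_t)/\gamma\}.
\]
\end{definition}

In a secure period, the buyer is almost certain that she can pay the cap for every remaining item. The next lemma is proved in Appendix~\ref{app:structure}.

\begin{lemma}\label{lem:secure}
Let $\beta$ be $R$-rational for $\hat\sigma$, and put $\kappa=\frac14+\frac{\alpha T+R}{\nu}$. Suppose $\beta$ rejects with positive probability at a history whose current period is secure. Conditional on this rejection, the expected number of rejections under $(\hat\sigma,\beta)$ from that period on, including it, is at most $\kappa$. In particular, if $\kappa<1$, then $\beta$ never rejects in a secure period.
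\end{lemma}

\subsection{Headroom in the other periods}

The \emph{headroom} in period $t$ is the money that the buyer could still spend if she bought every remaining item at the cap:
\[
h_t=\min\{\rho T,\ (V_{t-1}+S_t)/\gamma\}-P_{t-1}-(T-t+1).
\]
It may be negative. A period with positive headroom can fail to be secure only because the buyer is unsure about her future values. We measure this uncertainty by
\[
W=\max_{t\in[T]}\Big(\min\Big\{S_t-q_t,\ \ t-\sum_{s\in[T]}(1-v_s)\Big\}\Big)_+ ,
\]
which does not depend on either player's strategy.

\begin{lemma}\label{lem:W}
If period $t$ is not secure, then $h_t\le W$. For foreseen values, $W=0$. For i.i.d.\ values and any prior,
\[
\E[W]\le10\sqrt{T\Lambda}+1,\qquad\text{where }\Lambda=\log(20T^3/\nu).
\]
\end{lemma}

The proof is in Appendix~\ref{app:structure}. The second term in the minimum matters when the buyer is learning. Her early forecasts can be poor. However, early headroom is positive only if values are close to $1$, and such values have small variance.

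\section{Pricing Algorithm against a Strategic Buyer}\label{sec:alg}

Algorithm~\ref{alg:main} has one main parameter, the sale length $E$. Let $J=\lceil T/E\rceil$. Sale prices come from a ladder $D_1>\dots>D_L=0$ in $\D$, with $L\le J$. Any ladder works in this section, including the one that consists of $0$ alone. A finer ladder is used in Section~\ref{sec:buyers}.

\begin{algorithm}[h]
\caption{Cap and Sale}\label{alg:main}
\begin{algorithmic}[1]
\Require Sale length $E$; ladder $D_1>\dots>D_L=0$ with $L\le\lceil T/E\rceil$.
\State $\ell\gets1$.
\While{periods remain}
\State Post the price $1$ until it is rejected.
\For{each of the next $E$ periods}
\State Post $D_\ell$. If it is rejected, set $\ell\gets\ell+1$.
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis of the pricing algorithm}

The algorithm may give away most of the items. The next lemma shows that early gifts are not losses. All proofs for this section are in Appendix~\ref{app:alg}.

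\begin{lemma}\label{lem:account}
Run Algorithm~\ref{alg:main} on any values and any buyer decisions, feasible or not. At most $2J$ items are rejected. Moreover, for every $\tau\in[T]$, if $K_\tau$ is the number of rejections after period $\tau$, then
\[
\FB-P_T\le h_\tau+2J+(K_\tau+1)(E+1).
\]
\end{lemma}

We apply this with $\tau$ equal to the last period that is not secure. Lemma~\ref{lem:W} then controls $h_\tau$, and Lemma~\ref{lem:secure} controls $K_\tau$.

\begin{theorem}[Pricing against rational buyers]\label{thm:alg}
Let Assumption~\ref{as:main} hold. Fix any prior, and let the buyer be $R$-rational for a conjecture $\hat\sigma$.
\begin{enumerate}
\item[(i)] Suppose $\alpha T+R\le\nu/2$, as is the case for a rational value maximizer. Then for every $\hat\sigma$, Algorithm~\ref{alg:main} with $E=\lceil\sqrt T\rceil$ satisfies
\[
\sellreg\le3\sqrt T+4+\E[W].
\]
\item[(ii)] For any $\alpha,R\ge0$ and $\varepsilon\in(0,1]$, put
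\[
A=1+\frac{3(\alpha T+R)}{\nu}\log_2\frac8\varepsilon,\qquad E=\Big\lceil\sqrt{T/A}\Big\rceil .
\]
If $\hat\sigma$ gives weight $\varepsilon$ to Algorithm~\ref{alg:main} with this $E$, then that algorithm satisfies
\[
\sellreg\le7\sqrt{AT}+\E[W].
\]
\end{enumerate}
\end{theorem}

In part (i) the seller needs to know only $T$. In part (ii) it also needs the number $A$.

\subsection{Revenue in every equilibrium}

\begin{theorem}[First-best revenue without commitment]\label{thm:eq}
Let Assumption~\ref{as:main} hold, and fix any prior.
\begin{enumerate}
\item[(i)] Let $\alpha=0$, or more generally $\alpha\le\nu/(2T)$. Then every equilibrium satisfies
\[
\sellreg\le
\begin{cases}
3\sqrt T+4&\text{for foreseen values,}\\[2pt]
3\sqrt T+5+10\sqrt{T\log(20T^3/\nu)}&\text{for i.i.d.\ values.}
\end{cases}
\]
\item[(ii)] Let $\alpha\ge0$ be arbitrary. Suppose that with probability $\varepsilon\in(0,1)$, independently and unobserved by the buyer, the seller is an automaton that runs the algorithm of Theorem~\ref{thm:alg}(ii) with $R=0$. Then in every equilibrium, the uncommitted seller has
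\[
\sellreg\le7\sqrt T+7T\sqrt{\frac{3\alpha}{\nu}\log_2\frac8\varepsilon}+\E[W].
\]
\end{enumerate}
\end{theorem}

The theorem uses no equilibrium refinement, such as threshold or Markov strategies. Note also that $\FB-P_T\ge0$ on every path. Thus in part (i), for fixed $\nu$, Markov's inequality shows that the buyer pays within $o(T)$ of \emph{her own} first best with probability tending to one. The seller achieves asymptotically perfect price discrimination.

\section{Lower Bounds and the Role of the Assumptions}\label{sec:lower}

All instances in this section have $\gamma=\rho=1$, so the budget never binds. The proofs are in Appendix~\ref{app:lower}.

\subsection{Optimality of the rates}

The logarithm in Theorem~\ref{thm:alg}(i) cannot be removed. A distrustful buyer keeps a reserve of ROI slack against a run of low values.

\begin{theorem}\label{thm:lbconj}
Let $\alpha=0$, and let it be commonly known that values are i.i.d.\ uniform on $\{1/4,3/4\}$. For all large $T$ there is a buyer strategy, rational for some conjecture, against which every seller strategy has $\sellreg\ge\frac1{32}\sqrt{T\log T}-\frac12\sqrt T$.
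\end{theorem}

In equilibrium the conjecture must be correct, and the seller knows the prior. A loss of order $\sqrt T$ can still occur.

\begin{theorem}\label{thm:lbeq}
Let $\alpha=0$ and $\D=[0,1]$, and let the buyer have a constant private value $w$ that is uniform on $[1/2,1]$. For every $T$ there is an equilibrium with $\sellreg\ge\sqrt T/32$.
\end{theorem}

Hence for foreseen values, the worst regret over priors and equilibria is $\Theta(\sqrt T)$.

\subsection{When the ratchet effect returns}

\begin{theorem}\label{thm:nec}
Let the buyer have a constant private value $w$. In each case below there is an equilibrium with the stated regret.
\begin{enumerate}
\item[(i)] \emph{No effective cap.} Let $\alpha=0$ and $\D=[0,T]$, let gifts be delivered automatically, and let $w$ be uniform on $[1/2,1]$. The regret is $T/4$.
\item[(ii)] \emph{Gifts can be refused.} Let $\alpha=0$ and $\D=[0,1]$, drop Assumption~\ref{as:main}(b), and let $w$ be uniform on $\{1/3,1\}$. The regret is $(T-1)/6$.
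\item[(iii)] \emph{A fixed weight on money, and no automaton.} Let $\alpha\in(0,1/2)$, let Assumption~\ref{as:main} hold with $\D=\{0,1\}$, and let $w$ be uniform on $\{1/2,1\}$. The regret is at least $T/4-\frac12(16/\alpha)^{\lceil16/\alpha\rceil}$.
\end{enumerate}
\end{theorem}

Part (i) shows that a price cap can help a monopolist. Without the cap, there is an equilibrium in which every type pays $T/2$, the first best of the lowest type. With the cap and the same prior, every equilibrium yields $3T/4-O(\sqrt T)$.

\section{Examples of Non-strategic Buyer Algorithms}\label{sec:buyers}

The seller need not know whether the buyer is strategic. In this section we run Algorithm~\ref{alg:main} with $E=\lceil\sqrt T\rceil$ against two buyers who need not satisfy Definition~\ref{def:rat} or \eqref{eq:feas}. The proofs are in Appendix~\ref{app:buyers}.

\subsection{Best-responding buyer}

The best-responding buyer of \citet{GJLM} has i.i.d.\ values from a distribution that she knows. At price $d$ she maximizes $\E[vz]$ subject to $\E[(v-\gamma d)z]\ge0$ and $\E[dz]\le\rho$.

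\begin{proposition}\label{prop:br}
Suppose $\D$ contains the ladder $D_\ell=1-\ell/J$, $\ell\in[J]$, and the algorithm uses it. Against a best-responding buyer, $P_T\ge Td^*-3\sqrt T-3$ almost surely.
\end{proposition}

\subsection{Buyer who runs dual-based pacing}

We next consider the dual-optimal and min-pacing rules \citep{FPW,Guide}. The buyer starts from multipliers $\lambda_1,\mu_1\in(0,1]$. She accepts if and only if $d_t\le\min\{k_tv_t/\gamma,\ \rho T-P_{t-1}\}$, where
\[
k_t=\frac{1+\lambda_t}{\lambda_t+\mu_t}\qquad\text{or}\qquad k_t=\min\Big\{\frac{1+\lambda_t}{\lambda_t},\frac1{\mu_t}\Big\}.
\]
With step size $\eta>0$, she then sets $\lambda_{t+1}=\lambda_te^{-\eta(v_t/\gamma-d_t)z_t}$ and $\mu_{t+1}=\mu_te^{-\eta(\rho-d_tz_t)}$.

\begin{proposition}\label{prop:pace}
For either rule, any ladder, and every value sequence in $[\nu,1]^T$,
\[
\FB-P_T\le3\sqrt T+4+\eta^{-1}\log(2\gamma/\nu).
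\]
\end{proposition}

\section{Additional Discussions}\label{sec:disc}

\textbf{Higher caps.} Suppose $\{0,H\}\subseteq\D\subseteq[0,H]$ with $1\le H\le T$, and $\alpha=R=0$. Let the algorithm post $H$ in place of $1$. Replace $T-t+1$ by $H(T-t+1)$ in the definitions of headroom and of a secure period. The proofs go through, with the last term of Lemma~\ref{lem:account} multiplied by $H$. Taking $E=\lceil\sqrt{T/H}\rceil$ gives regret $O(\sqrt{HT})+\E[W]$ in every equilibrium. So any cap $H=o(T)$ suffices, while $H=T$ fails by Theorem~\ref{thm:nec}(i).

\medskip\noindent\textbf{Limitations and future directions.} For i.i.d.\ values, our upper and lower bounds on equilibrium regret differ by a factor $\sqrt{\log T}$. We do not claim that the dependence on $\alpha$ in Theorem~\ref{thm:eq}(ii) is optimal. Without an automaton, we do not know where between $\alpha$ of order $1/T$ and constant $\alpha$ linear regret first becomes possible. Our results for strategic buyers use hard constraints and a known horizon. They also use the fact that every item is offered to the buyer at no more than the cap. With several buyers a purchase could be followed by exclusion, so that case needs a different argument.

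\appendix

\section{Proofs for Section~\ref{sec:structure}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:secure}}

Let period $t$ be secure. Consider the continuation that accepts whenever this is feasible. We claim that on the event $\{S_t\ge q_t\}$ it obtains every remaining item, whatever prices are posted. Indeed, buying the items $t,\dots,s$ leads to $P_s\le P_{t-1}+(s-t+1)\le\rho T$. Each later value is at most $1\le\gamma$, so also
\[
\frac{V_s}\gamma\ge\frac{V_{t-1}+S_t}{\gamma}-(T-s)\ge P_{t-1}+(T-t+1)-(T-s)\ge P_s .
\]
Thus every one of these purchases is feasible.

Both $S_t$ and the total payment are at most $T$. So this continuation has expected utility at least $\E[S_t\mid\F_t]-\delta T-\alpha T$. On the other hand, a continuation with $Z$ rejections has utility at most $S_t-\nu Z$. Apply this to rejecting now and then following $\beta$. By $R$-rationality,
\[
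\nu\,\E[Z]\le\delta T+\alpha T+R=\nu\kappa .
\]
Since $Z\ge1$ here, this is impossible when $\kappa<1$. \qed

\subsection{Proof of Lemma~\ref{lem:W}}

Write $Y_t=\sum_{s\le t}(1-v_s)$ and $Y'_t=Y_T-Y_t$. If period $t$ is not secure, then
\[
h_t<\min\Big\{\rho T,\frac{V_{t-1}+S_t}\gamma\Big\}-\min\Big\{\rho T,\frac{V_{t-1}+q_t}\gamma\Big\}\le(S_t-q_t)_+ .
\]
In every period, $h_t\le\sum_{s\in[T]}v_s-(T-t+1)\le t-Y_T$. Together these give $h_t\le W$. For foreseen values, $q_t=S_t$, so $W=0$. We treat i.i.d.\ values in three steps.

\paragraph{Step 1: concentration.}
Let $Y$ be a sum of $n$ i.i.d.\ variables in $[0,1]$ with mean $y$. By \citet{Hoeffding}, $\prob(Y\ge np)\le e^{-n\,\mathrm{KL}(p\|y)}$ for $p\ge y$, and $\prob(Y\le np)$ obeys the same bound for $p\le y$. The relative entropy dominates the squared Hellinger distance, so $\mathrm{KL}(p\|y)\ge(\sqrt p-\sqrt y)^2$. Hence
\[
\prob\big(|\sqrt Y-\sqrt{ny}|>\sqrt\Lambda\big)\le2e^{-\Lambda}.
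\]
Now let $y$ be the mean of $1-v$ under $g$. Let $G$ be the event that for all $t\in[T]$,
\[
\big|\sqrt{Y_t}-\sqrt{ty}\big|\le\sqrt\Lambda\qquad\text{and}\qquad\big|\sqrt{Y_t'}-\sqrt{(T-t)y}\big|\le\sqrt\Lambda .
\]
Conditioning on $g$ and taking a union bound gives $\prob(G^c)\le4Te^{-\Lambda}$.

\paragraph{Step 2: a forecast that the buyer can compute.}
Define the $\F_t$-measurable quantities
\[
c_t=\sqrt{(T-t)Y_t/t},\qquad r_t=2\sqrt{T\Lambda/t},\qquad \underline S_t=v_t+(T-t)-(c_t+r_t)^2 .
\]
On $G$ we have $|\sqrt{Y'_t}-c_t|\le\sqrt\Lambda+\sqrt{(T-t)\Lambda/t}\le r_t$. Since $S_t=v_t+(T-t)-Y_t'$, it follows that on $G$,
\[
0\le S_t-\underline S_t\le\big(\sqrt{Y'_t}+2r_t\big)^2-Y_t'=4r_t\sqrt{Y'_t}+4r_t^2 .
\]
If $t-Y_T>10\sqrt{T\Lambda}$, then $Y'_t\le t$ and $t>10\sqrt{T\Lambda}$. In that case the right side is at most $8\sqrt{T\Lambda}+1.6\sqrt{T\Lambda}$. So on $G$, for every $t$,
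\begin{equation}\label{eq:forecast}
\min\{S_t-\underline S_t,\ t-Y_T\}\le10\sqrt{T\Lambda}.
\end{equation}

\paragraph{Step 3: comparison with her posterior.}
Let $G'$ be the event that $\prob(G^c\mid\F_t)\le\delta$ for all $t$. Doob's maximal inequality gives $\prob(G'^c)\le\prob(G^c)/\delta$. Since $\{S_t<\underline S_t\}\subseteq G^c$, on $G'$ we have $q_t\ge\underline S_t$ for all $t$. By \eqref{eq:forecast}, $W\le10\sqrt{T\Lambda}$ on $G\cap G'$. Always $W\le T$. Therefore
\[
\E[W]\le10\sqrt{T\Lambda}+4T^2e^{-\Lambda}\Big(1+\frac{4T}\nu\Big)\le10\sqrt{T\Lambda}+\frac{20T^3}{\nu}e^{-\Lambda}=10\sqrt{T\Lambda}+1 .
\]
\qed

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:account}}

Rejections outside sales are at least $E+1$ periods apart, so there are at most $J$ of them. Each rejection in a sale moves down the ladder, and the last price on the ladder cannot be rejected. So there are at most $L-1<J$ of those. This proves the first claim.

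The rejected items have total value at most $2J$. Hence $\min\{\rho T,(V_{\tau-1}+S_\tau)/\gamma\}\ge\FB-2J$, which means that
\begin{equation}\label{eq:bill}
P_{\tau-1}+(T-\tau+1)\ge\FB-2J-h_\tau .
\end{equation}
Consider a period $t\ge\tau$ in which the seller receives less than $1$. It lies in $[s,s+E]$ for some period $s$ with a rejection. If $s\le\tau$, then $t\in[\tau,\tau+E]$. So there are at most $(K_\tau+1)(E+1)$ such periods, and
\[
P_T\ge P_{\tau-1}+(T-\tau+1)-(K_\tau+1)(E+1).
\]
Combining this with \eqref{eq:bill} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $K$ be the number of rejections in secure periods. Let $\tau$ be the last period that is not secure, so that $h_\tau\le W$ by Lemma~\ref{lem:W}. If all periods are secure, take $\tau=1$; then $h_1=\FB-T\le0\le W$. In both cases $K_\tau\le K$. Lemma~\ref{lem:account} holds on every path, so
\begin{equation}\label{eq:master}
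\sellreg\le\E[W]+2J+(\E[K]+1)(E+1).
\end{equation}

\paragraph{Part (i).}
Here $\kappa\le3/4$. Lemma~\ref{lem:secure} applies at every history, so $K=0$ although the conjecture may be wrong. Both $E$ and $J$ are at most $\sqrt T+1$, and \eqref{eq:master} gives the bound.

\paragraph{Part (ii).}
We first show that $\E[K]+1\le A$. This is clear if $\kappa<1$. So assume $\kappa\ge1$, which implies $\kappa\le\frac43(\alpha T+R)/\nu$. Put $b=\lfloor2\kappa\rfloor$, and let $\hat\prob$ be the law of play under $(\hat\sigma,\beta)$.

Fix an integer $j\ge0$. On the event $\{K>jb\}$, condition on the buyer's history up to and including her $(jb+1)$-th rejection in a secure period. For $K>(j+1)b$ to hold, there must be at least $b+1>2\kappa$ rejections from that period on. By Lemma~\ref{lem:secure} and Markov's inequality, this has conditional $\hat\prob$-probability at most $1/2$. Hence $\hat\prob(K>jb)\le2^{-j}$ for all $j$.

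Let $\prob$ be the law of play when the seller runs the algorithm. Since $\hat\sigma$ gives it weight $\varepsilon$, we have $\hat\prob\ge\varepsilon\,\prob$. Therefore
\[
\E[K]\le b\sum_{j\ge0}\prob(K>jb)\le2\kappa\sum_{j\ge0}\min\Big\{1,\frac{2^{-j}}\varepsilon\Big\}\le2\kappa\Big(\log_2\frac1\varepsilon+3\Big)\le A-1 .
\]
If $A>T$, the claimed bound is trivial because $\sellreg\le T$. If $A\le T$, then
\[
2J+A(E+1)\le\big(2\sqrt{AT}+2\big)+\big(\sqrt{AT}+2A\big)\le7\sqrt{AT},
\]
and \eqref{eq:master} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:eq}}

Let $(\sigma,\beta)$ be an equilibrium. In part (i), $\beta$ is rational for $\sigma$. In part (ii), it is rational for the mixture of $\sigma$ and the automaton, which gives weight $\varepsilon$ to the algorithm. In both cases Theorem~\ref{thm:alg} bounds the regret of Algorithm~\ref{alg:main} against $\beta$. The strategy $\sigma$ is a best response to $\beta$, so its expected revenue is at least that of the algorithm. The benchmark $\E[\FB]$ does not depend on the strategies. The stated bounds now follow from Lemma~\ref{lem:W} and $\sqrt A\le1+\sqrt{A-1}$. \qed

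\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

In the equilibrium constructions we call a positive price a \emph{test} and a zero price a \emph{gift}. We verify strategies with the one-shot deviation principle, and we use two facts about a buyer with constant value $w>\alpha$ and $\gamma=\rho=1$.
\begin{itemize}
\item[(F1)] If the current price is at most $1$ and all future prices are $1$, then accepting whenever feasible is optimal. Indeed, every purchase has positive utility, and the first later purchase in any plan can be replaced by the current one.
\item[(F2)] A buyer who can afford all remaining items at price $1$ remains able to do so after any play with prices at most $1$. Type $w=1$ is always in this position.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lbconj}}

Let $\hat\sigma$ post $0$ as long as the buyer has paid nothing, and $1$ once she has paid something. Let $\beta$ be rational for $\hat\sigma$; such a strategy exists by backward induction. Put $\Delta=\frac1{32}\sqrt{T\log T}$, and define the martingale $M_t=\sum_{s\le t}v_s+(T-t)/2$.

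Suppose the buyer makes her first payment, $d>0$, in period $t$. Let $m=T-t$, $x=M_t-d-m$ and $X=m/2-S_{t+1}$. Under $\hat\sigma$, rejecting would have cost her only $v_t\le3/4$. After accepting, she expects the price $1$ forever. If she then skips a set $I$ of later items, her ROI constraint in period $T$ requires
\[
\sum_{s\in I}(1-v_s)\ge d+m-\sum_{s\le t}v_s-S_{t+1}=X-x .
\]
Since $v_s\ge(1-v_s)/3$, she loses value at least $(X-x)_+/3$. Rationality therefore implies
\begin{equation}\label{eq:reserve}
\E[(X-x)_+\mid\F_t]\le9/4 ,
\end{equation}
where $x$ is held fixed.

The variable $4X$ is a sum of $m$ independent uniform signs, independent of $\F_t$. For $a\to\infty$ with $a=o(m^{1/6})$, such a sum exceeds $a\sqrt m$ with probability $e^{-(1+o(1))a^2/2}$ \citep[Section VII.6]{Feller}. Suppose $m\ge T/4$, and take $a=\frac12\sqrt{\log T}$. Then $a\sqrt m\ge8\Delta$, so $\prob(X\ge2\Delta)\ge T^{-1/8-o(1)}$. If also $x\le\Delta$, the left side of \eqref{eq:reserve} is at least $\Delta T^{-1/8-o(1)}$. This is a contradiction for large $T$.

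So at the first payment, either $m<T/4$ or $d+m<M_t-\Delta$. Whatever the seller does, total revenue is at most $d+m$. Let $M^*=\max_{0\le t\le T}M_t\ge T/2$. For large $T$ we get $P_T\le M^*-\Delta$ on every path, including those with no payment. Doob's $L^2$ inequality gives $\E[M^*]\le T/2+\sqrt T/2$. Finally, $\E[\FB]=T/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lbeq}}

Let $m$ be the number of remaining periods, including the current one. Let $n\ge m$ be $T$ minus the number of rejections so far. A test at price $d$ has \emph{bill} $b=d+m-1$ and \emph{threshold} $u=b/n$. A buyer who has paid nothing can afford this test, followed by price $1$ in every later period, exactly when $w\ge u$.

\paragraph{Step 1: strategies and beliefs.}
Play starts in phase I. It moves permanently to phase II when a test is accepted, or when a test with threshold at most $1/2$ is rejected.

In phase I, the buyer accepts a test if and only if $w\ge u$. The seller's belief is then uniform between $1/2$ and $\bar u$, where $\bar u>1/2$ is the minimum of $1$ and the past thresholds. We call $(m,n,\bar u)$ the state. The seller's phase I strategy is chosen in Step 2.

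In phase II, the seller posts $1$ and the buyer accepts whenever feasible. After any action of probability zero, the seller believes that $w=1$. The buyer's phase II play is optimal by (F1). The seller's is optimal by (F2), since every type it considers possible accepts everything.

\paragraph{Step 2: the seller's problem in phase I.}
A \emph{plan} lists the prices to be posted as long as phase I lasts. A type who accepts a test ends up paying its bill. We claim that each state has an optimal plan with the following property: if the plan begins with a test whose threshold exceeds $1/2$, then the bill of that test satisfies
\begin{equation}\label{eq:gap}
b\le\bar u(n+1)-1 .
\end{equation}
The seller's strategy is to take, in each state, the first action of such a plan. By backward induction it is optimal in every state.

If $m/n\le1/2$, all types accept the price $1$. This is optimal, and the claim holds. Now let $m/n>1/2$ and write $n_i=n-i+1$. Consider maximizing
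\[
\Phi=\sum_{i=1}^r(u_{i-1}-u_i)\,u_i\,n_i
\]
over $r\in[n]$ and $\bar u=u_0\ge u_1\ge\dots\ge u_r\ge1/2$ with $u_1\le m/n$. The maximum is attained and is positive.

No plan earns more than $\max\Phi/(\bar u-1/2)$. To see this, keep only the tests of the plan that are accepted with positive probability, and raise the last threshold to $1/2$ if it is lower. These thresholds decrease. They are at most $m/n$, because that ratio never rises in phase I. The $i$-th of these tests is preceded by at least $i-1$ further rejections, so its bill is at most $u_in_i$.

Choose a maximizer with $r$ minimal. Then $u_0>u_1>\dots>u_r$, since deleting a repeated threshold does not lower $\Phi$. Also $u_r=1/2$, since $(u_{r-1}-u)u$ is strictly decreasing for $u\ge1/2$. For $1\le i<r$, deleting $u_i$ changes $\Phi$ by at least
\[
(u_i-u_{i+1})\big[u_{i+1}-(u_{i-1}-u_i)n_i\big].
\]
This cannot be positive, so $(u_{i-1}-u_i)n_i\ge u_{i+1}\ge1/2\ge1-u_{i-1}$. With $b_i=u_in_i$, this reads
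\begin{equation}\label{eq:gaps}
b_i\le u_{i-1}(n_i+1)-1\qquad(1\le i<r).
\end{equation}
In particular, $b_i\le b_{i-1}-1$ for $2\le i<r$. If $r\ge2$, we also have $b_{r-1}>(n_r+1)/2\ge\lceil n_r/2\rceil=\lceil b_r\rceil$. Therefore
\[
m\ge\lceil b_1\rceil>\dots>\lceil b_r\rceil\ge1 .
\]
So the maximizer is implemented by a plan: post $b_i-\lceil b_i\rceil+1\in(0,1]$ when $\lceil b_i\rceil$ periods remain, and give gifts in all other periods. This plan is optimal. If $u_1>1/2$, then $r\ge2$, and \eqref{eq:gaps} with $i=1$ is \eqref{eq:gap}.

\paragraph{Step 3: the buyer's incentives in phase I.}
Consider any test, on or off the equilibrium path, with bill $b$ and threshold $u=b/n$. A type $w\ge u$ gets every remaining item by accepting, which is optimal.

Now let $w<u$, and let $j\ge1$ be the least integer with $b-j\le w(n-j)$. This inequality then holds for all larger integers too. If she accepts, she faces price $1$ forever, and her ROI constraint makes her miss at least $j$ items.

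If she rejects and then follows her strategy, she misses the current item and one item for each later test that she rejects. Suppose she rejects the first $i$ later tests. Their thresholds exceed $w\ge1/2$, so \eqref{eq:gap} applies to each. At each of them, the term $\bar u(n+1)$ in \eqref{eq:gap} is at most the bill of the preceding test. So the $i$-th bill is at most $b-i$. She rejects it, so $b-i>w(n-i)$, and hence $i<j$. She thus misses at most $j$ items in all, and rejecting is optimal.

\paragraph{Step 4: regret.}
Take the maximizer for the initial state $(T,T,1)$. Put $\Delta_i=u_{i-1}-u_i$, so that $\sum_i\Delta_i=1/2$. The equilibrium revenue is $2\Phi$, and so
\[
\sellreg=2\sum_{i=1}^r\int_{u_i}^{u_{i-1}}\big(wT-u_i(T-i+1)\big)\,dw\ \ge\ \sum_{i=1}^r\big(T\Delta_i^2+(i-1)\Delta_i\big).
\]
Let $k=\lceil\sqrt T\rceil\le2\sqrt T$. If $\sum_{i\le k}\Delta_i\ge1/4$, the Cauchy--Schwarz inequality gives $\sellreg\ge T/(16k)\ge\sqrt T/32$. Otherwise $\sum_{i>k}\Delta_i\ge1/4$, and $\sellreg\ge k/4$. \qed

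\subsection{Proof of Theorem~\ref{thm:nec}}

\paragraph{Part (i).}
Let $N$ be the number of items received so far and $P$ the amount paid.

While $P=0$, the seller gives gifts before period $T$ and posts $(N+1)/2$ in period $T$. Types $w<1$ reject every test before period $T$, and accept in period $T$ if feasible. Type $1$ accepts whenever feasible. The seller's belief stays uniform. Once $P>0$, the seller believes that $w=1$ and posts $N+1-P$, and all types accept whenever feasible.

When $P>0$, the posted price is affordable only to type $1$, and it extracts all that this type can pay. So both players act optimally there. When $P=0$, type $1$ obtains all remaining items by accepting a feasible test. A type $w<1$ who accepts a test before period $T$ obtains that item and no more, while rejecting gives her at least one item. For the seller, tests before period $T$ are rejected almost surely and only reduce $N$. In period $T$, the price $u(N+1)$ earns $(N+1)\,u\,\prob(w\ge u)$, which is largest at $u=1/2$. So this is an equilibrium. Its revenue is $T/2$, while $\E[\FB]=3T/4$.

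\paragraph{Part (ii).}
Type $1$ always accepts. Type $1/3$ rejects every price before period $T$ as long as she has accepted nothing, and otherwise accepts whenever feasible. The seller believes that $w=1$ once anything has been accepted, and that $w=1/3$ after a nonempty history of rejections. It posts $1/3$ in period $T$ if nothing has been accepted, and posts $1$ at all other histories.

Play after an acceptance is optimal by (F1) and (F2). If type $1/3$ accepts early, she cannot afford a second item at price $1$. So she gets one item, which she also gets by waiting. Every first-period price separates the types, so the price $1$ is optimal. After a history of rejections the seller can earn only in period $T$, and at most $1/3$. Revenue is $T/2+1/6$, while $\E[\FB]=T/2+T/6$.

\paragraph{Part (iii).}
Call $w=1/2$ the low type and $w=1$ the high type. Let $m$ be the number of remaining periods, $c$ the number of gifts so far, and $x=m-c$. Initially $x=T$. A gift lowers $x$ by $2$, and a rejected test lowers it by $1$. A low type who has paid nothing can afford all remaining items exactly when $x\le0$.

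\emph{Construction.} Phase I lasts while nothing has been paid and $x>0$. In phase II, the seller posts $1$ and the buyer accepts whenever feasible. If phase II starts with a payment, the seller believes from then on that the type is high. By (F1) and (F2), play in phase II is optimal.

For phase I, consider the finite game in which the low type is forced to reject every test, and terminal payoffs are those of phase II. Take any sequential equilibrium of this game \citep{KW}. The seller's phase I beliefs follow Bayes' rule, and give the low type probability at least $1/2$.

It remains to check that the low type is willing to reject. If she accepts, she gets no more gifts and can make at most $c$ purchases, counting this one. If she keeps rejecting, phase I ends with $x'\in\{0,-1\}$ and $c'\ge c$ gifts. The case $x'=-1$ requires a further gift. So she then buys all $c'+x'\ge c$ remaining items. Each purchase is worth $1/2-\alpha>0$, so rejecting is optimal. We have constructed an equilibrium.

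\emph{No early payments.} Call a phase I test \emph{live} if the high type accepts it with positive probability. Consider a live test at which $x\ge12/\alpha$. After its rejection, the seller's strategy is a mixture of plans, that is, of price sequences to be followed while phase I lasts. Every plan in the support of this mixture is optimal. Let $r$ denote the number of tests in a plan.

If the high type rejects this test and all later ones in phase I, she loses $1+r$ items and avoids at least $x/2$ payments. She is willing to accept, so $1+\E[r]\ge\alpha x/2$. We can therefore fix an optimal plan with $r\ge\alpha x/2-1$.

Under this plan, let $X\le x$ be the value of $m-c$ at which a test is accepted, with $X=0$ if none is. The plan starts from $m-c=x-1$. Its number of periods without payment is at least $(x-1-X)/2$ if a test is accepted, and at least $(x-1+r)/2$ otherwise. The second case has probability at least $1/2$. The plan that only gives gifts has at most $x/2$ periods without payment. Optimality thus requires
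\[
\E[X]\ge\frac r2-1\ge\frac{\alpha x}4-\frac32\ge\frac{\alpha x}8 .
\]
Since $X\le x$, we get $\prob(X\ge\alpha x/16)\ge\alpha/16$. Take the last live test of the plan at which $m-c\ge\alpha x/16$. Between the rejection of the original test and the rejection of this one, the posterior of the low type is multiplied by at least $(1-\alpha/16)^{-1}$.

Let $I=\lceil16/\alpha\rceil$ and $x_0=(16/\alpha)^I$. Starting from a live test with $x\ge x_0$, this step can be repeated $I$ times. The posterior would then be at least $\frac12(1-\alpha/16)^{-I}\ge e/2>1$, which is impossible. So nothing is paid while $x\ge x_0$, and at least $(T-x_0)/2$ periods bring no payment. Revenue is at most $(T+x_0)/2$, while $\E[\FB]=3T/4$. \qed

\section{Proofs for Section~\ref{sec:buyers}}\label{app:buyers}

\subsection{Proof of Proposition~\ref{prop:br}}

If $d\le d^*$, then always accepting satisfies both expected constraints and is the buyer's best response. So the ladder is descended only from prices above $d^*$, and every posted price is at least $d^*-1/J$. By Lemma~\ref{lem:account}, at least $T-2J$ items are sold. Hence
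\[
P_T\ge d^*(T-2J)-T/J\ge Td^*-2J-E\ge Td^*-3\sqrt T-3 .
\]
\qed

\subsection{Proof of Proposition~\ref{prop:pace}}

Put $\Delta=\eta^{-1}\log(2\gamma/\nu)>0$. We show that $h_t<\Delta$ whenever the buyer rejects in period $t$. Both rules have $k_t\ge1/(2\max\{\lambda_t,\mu_t\})$, and prices are at most $1$. So a rejection implies one of the following.
\begin{itemize}
\item $\rho T-P_{t-1}<1$. Then $h_t<0$.
\item $\lambda_t>\nu/(2\gamma)$. Since $\lambda_t\le e^{-\eta(V_{t-1}/\gamma-P_{t-1})}$, we get $h_t\le V_{t-1}/\gamma-P_{t-1}<\Delta$.
\item $\mu_t>\nu/(2\gamma)$. Since $\mu_t\le e^{-\eta(\rho(t-1)-P_{t-1})}$ and $\rho\le1$, we get $h_t\le\rho(t-1)-P_{t-1}<\Delta$.
\end{itemize}
If the buyer never rejects, then $P_T=T\ge\FB$. Otherwise apply Lemma~\ref{lem:account} with $\tau$ equal to the period of the last rejection, so that $K_\tau=0$. \qed

\end{document}
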